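# Causal Abstractions Are Identifiable without the Low-Level Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction replaces groups of low-level variables by a few aggregates that obey a causal model of their own. Learning one has typically required a causal graph, interventions, high-level samples, or assumptions strong enough to recover the low-level graph first. We show that the observational distribution is enough when the abstract causes aggregate at least two variables each. We allow nonlinear analytic mechanisms, an unknown graph and any number of hidden variables. Only an outcome has to be given. For generic noise densities, we prove that a sequence of aggregates is a non-cancelling, causally sufficient abstraction built around the outcome *if and only if* it passes explicit conditional independence tests. The abstraction map, the fully oriented abstract graph and all abstract interventional distributions are therefore identifiable, and the absence of abstract confounding is testable. For fully observed linear models with generic parameters, Gaussian ones included, we recover an abstraction with $k$ variables from the covariance of $d$ low-level variables in $O(kd^3)$ operations. This holds even when the low-level graph is complete and cannot be identified.

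## 1. Introduction

Many causal questions concern quantities that are computed from finer measurements, such as a climate index obtained from a temperature field (Chalupka et al., 2016). Before estimating an effect between such quantities, one has to know that they are legitimate causal variables and which other aggregates must be adjusted for.

Causal abstraction makes both requirements precise (Rubenstein et al., 2017; Beckers and Halpern, 2019). A set of aggregates is *interventionally consistent* if the effect of setting some of them does not depend on how this is done at the low level. It is *causally sufficient* if no hidden confounding remains between the aggregates. Both properties concern interventions, so observational data might seem unable to establish them.

Massidda et al. (2026) showed how to extend a few given abstract variables to a consistent and sufficient abstraction. They assume that the low-level model is linear and fully observed and that its graph is known, and they name the removal of linearity and of the known graph as open problems. Running causal discovery first does not solve the second problem. It generally returns only an equivalence class of graphs, and that class says nothing when the graph is complete.

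We show that the low-level graph is unnecessary, because aggregation itself leaves a trace in the data. Suppose that $X_1+X_2$ is an unconfounded cause of an outcome. Then the split of the total between $X_1$ and $X_2$ carries no further information about the outcome. A hidden confounder, a reversed direction or an inconsistent aggregate would each tend to make the split informative. We turn this observation into an exact characterization. Our contributions are as follows.

1. We prove that, for generic noise, a statistic can screen an outcome off from a set of variables only if the mechanisms themselves factor through it. One exceptional set of noise densities serves all statistics, so the statistic may be chosen after seeing the distribution (Section 3.1).
2. We characterize sufficient abstractions by observational conditional independences, for nonlinear models with an unknown graph and hidden variables. This is our main result. It identifies the abstract variables, their graph and their interventional distributions (Section 3.2). The same method shows when a covariate adjustment for an aggregated treatment can be validated from data (Section 3.3).
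3. For the linear problem of Massidda et al. (2026), we give a polynomial-time algorithm that uses only second moments. It needs no graph, no sparsity and no non-Gaussianity (Section 4).

## 2. Background

We index the low-level variables by $V=\{1,\dots,d\}$ and write $X_S=(X_a)_{a\in S}$. Only a subset $V_{\rm obs}\subseteq V$ is observed. The set $\operatorname{An}(S)$ of ancestors of $S$ includes $S$, and $S$ is *ancestral* if $\operatorname{An}(S)=S$. A function *depends on* an argument if changing that argument alone can change its value.

**Definition 1 (Regular SCM).** A regular structural causal model $\mathcal L$ consists of a directed acyclic graph on $V$ and equations $X_v=f_v(X_{\operatorname{Pa}(v)},E_v)$ such that:

- each $f_v$ is real analytic, and $e_v\mapsto f_v(x_{\operatorname{Pa}(v)},e_v)$ is a bijection of $\mathbb R$ with positive derivative and inverse $x_v\mapsto h_v(x_{\operatorname{Pa}(v)},x_v)$;
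- $f_v$, $h_v$ and their derivatives up to order two are polynomially bounded;
- the $E_v$ are independent, with strictly positive Schwartz densities $p_v$.

This covers additive noise models with linear, polynomial or tanh-network mechanisms, and many non-additive models. We use a weak form of faithfulness that concerns only the mechanisms.

**Assumption 2 (No Cancelling Paths).** As a function of $E$, each $X_a$ depends on $E_v$ for every $v\in\operatorname{An}(a)$.

An abstraction imposes exact constraints on the mechanisms, so we cannot take the mechanisms to be generic. We let them be arbitrary and put the genericity on the noise. Let $\mathcal P$ be the set of tuples $p=(p_v)_{v\in V}$ of positive Schwartz densities. A *polynomial* on $\mathcal P$ is a polynomial in finitely many continuous multilinear forms of the densities.

**Definition 3 (Generic Noise).** A property holds for generic noise if it holds outside the zero sets of countably many polynomials, none of which vanishes identically on $\mathcal P$.

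The set $\mathcal P$ is a convex $G_\delta$ subset of a Fréchet space, and a polynomial restricts to an ordinary polynomial on each segment. By Baire's theorem, the points avoiding all the zero sets form a dense $G_\delta$ set. If $p^*$ is such a point and $p$ is arbitrary, then $(1-s)p+sp^*$ is such a point for all but countably many $s\in[0,1]$.

**Definition 4 (Aggregate).** An aggregate is a variable $Y=\tau(X_R)$ with a non-empty *relevant set* $R\subseteq V_{\rm obs}$. The map $\tau\colon\mathbb R^R\to\mathbb R$ is analytic, depends on each argument and has connected level sets. Its gradient is polynomially bounded and never zero. Two aggregates are *equivalent* if they have the same relevant set and the same level sets.

Weighted sums are aggregates, and so are analytic maps with nowhere vanishing, polynomially bounded partial derivatives. Equivalent aggregates differ by an invertible analytic change of scale, which does not affect the notions below.

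A *candidate* is a sequence of aggregates $Y_j=\tau_j(X_{R_j})$, $j=1,\dots,k$, with disjoint relevant sets and with $|R_j|\ge2$ for $j<k$. We write $R_I=\bigcup_{i\in I}R_i$ and $S_j=R_1\cup\dots\cup R_{j-1}$.

**Definition 5 (Sufficient Abstraction).** A candidate is a sufficient abstraction of $\mathcal L$ if there are pairwise disjoint *blocks* $B_j\subseteq V$ and a model
$$\mathcal H:\quad Y_j=g_j(Y_{<j},E_{B_j}),\qquad j=1,\dots,k,$$
with $g_j$ depending on every coordinate in $B_j$, such that
$$\tau\big(\mathcal L^{\operatorname{do}(X_{R_I}=x)}(e)\big)=\mathcal H^{\operatorname{do}(Y_I=\tau_I(x))}(e)\tag{1}$$
for all $I\subseteq\{1,\dots,k\}$, $x\in\mathbb R^{R_I}$ and $e\in\mathbb R^V$. Here $\tau=(\tau_1,\dots,\tau_k)$, and a model applied to $e$ denotes its solution. The *abstract graph* has the edge $Y_i\to Y_j$ if $g_j$ depends on $y_i$. The abstraction is *non-cancelling* if each $B_j$ contains an ancestor of every variable in $R_j$ and no ancestor of $S_j$.

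Equation (1) is interventional consistency, and disjoint blocks make the abstract noise terms independent. The non-cancelling property follows from the usual assumption that no paths to the abstract variables cancel (Proposition 14).

We fix a finite or countable set $\mathcal A$ of aggregates. A variable of a candidate is *given* if it is equivalent to a member of $\mathcal A$, and *new* otherwise. The set $\mathcal A$ can be a single outcome, or a treatment and an outcome. It can also be a dictionary that encodes no knowledge of the system, such as all weighted sums with rational weights.

**Definition 6 (Sufficient Extension).** A sufficient extension is a non-cancelling sufficient abstraction in which every new variable has a child.

## 3. Theory of Observational Identifiability

### 3.1 Screening Off Is Structural

Fix an aggregate $Y$ and a set $S\subseteq V$. For $x\in\mathbb R^S$ and $e\in\mathbb R^{V\setminus S}$, let $X(x,e)$ be the solution of $\mathcal L$ under $\operatorname{do}(X_S=x)$, and let $G(x,e)$ be the resulting value of $Y$. For $a\in S$, define
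$$\varepsilon_a(x,e)=h_a\big(X_{\operatorname{Pa}(a)}(x,e),x_a\big),\qquad J_a=\partial\varepsilon_a/\partial x_a>0 .$$
Thus $\varepsilon_a$ is the noise value at which $X_a$ would have taken the value $x_a$ by itself.

Let $D_G,D_a\subseteq V\setminus S$ be the sets of noise coordinates on which $G$ and $\varepsilon_a$ depend. The *district* $K$ is the smallest subset of $S$ that contains $a$ whenever $D_a$ meets $D_G$ or meets $D_{a'}$ for some $a'\in K$. It collects the variables of $S$ linked to $Y$ by a chain of shared noise, like the c-components of Tian and Pearl (2002). Put $J=\prod_{a\in K}J_a$.

We compare an observational and a mechanistic subspace of $\mathbb R^S$. All gradients are taken in $x$.
$$\mathcal O_p(x)=\operatorname{span}\big\{\nabla\,\mathbb E_p[\varphi(Y)\mid X_S=x]:\ \varphi\in C^1,\ \varphi\text{ and }\varphi'\text{ bounded}\big\},$$
$$\mathcal M(x)=\operatorname{span}\big\{\nabla G(x,e),\ \nabla\varepsilon_a(x,e),\ \nabla\log J(x,e)-\nabla\log J(x,e'):\ a\in K,\ e,e'\in\mathbb R^{V\setminus S}\big\}.$$
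The second space does not involve the noise densities.

**Theorem 7 (Structural Screening).** *Fix regular mechanisms, an aggregate $Y$ and a set $S$.*

1. *$\mathcal O_p(x)\subseteq\mathcal M(x)$ for all $p$ and $x$.*
2. *For generic noise, $\mathcal O_p(x)=\mathcal M(x)$ on a dense set of $x$.*
3. *Let $p$ be as in part 2, and let $\sigma$ be any analytic submersion on $\mathbb R^S$ with connected level sets such that $Y\perp X_S\mid\sigma(X_S)$. Then $\mathcal M(x)$ lies in the row space of the Jacobian $D\sigma(x)$ for every $x$. Consequently, $G$ and all $\varepsilon_a$ with $a\in K$ are analytic functions of $(\sigma(x),e)$.*

*Proof.* See Appendix A.1.

A constant $\sigma$ is allowed, as a submersion onto $\mathbb R^0$.

### 3.2 Observational Characterization

**Definition 8 (Observational Test).** A candidate *passes* if the following hold.

- **(T1)** $Y_j\perp X_{S_j}\mid Y_{<j}$ for every $j$.
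- **(T2)** $Y_j\not\perp X_a\mid X_{S_j}$ for every $j$ and every $a\in R_j$.
- **(T3)** For every new $Y_i$ there is $j>i$ with $Y_j\not\perp X_{R_i}\mid X_{S_j\setminus R_i}$.

Condition (T1) says that the earlier aggregates screen off their own constituents. The other two conditions exclude degenerate and irrelevant aggregates. All three involve only observed variables.

**Theorem 9 (Identifiability of Sufficient Extensions).** *Fix regular mechanisms satisfying Assumption 2 and a finite or countable set $\mathcal A$. For generic noise, the following hold simultaneously for all candidates.*

1. *A candidate passes if and only if it is a sufficient extension.*
2. *If it passes, then for $i<j$ its abstract graph has the edge $Y_i\to Y_j$ if and only if $Y_j\not\perp X_{R_i}\mid X_{S_j\setminus R_i}$. The law of $(Y_1,\dots,Y_k)$ under $\operatorname{do}(X_{R_I}=x)$ is*
$$\prod_{j\in I}\delta_{\tau_j(x_{R_j})}(dy_j)\prod_{j\notin I}\mathbb P(dy_j\mid y_{<j}),$$
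*where the observational conditionals are taken in their weakly continuous versions.*
3. *Two passing candidates with the same sequence of relevant sets and the same given variables are equivalent term by term.*

*Proof.* See Appendix A.2.

The observed distribution therefore determines the whole set of sufficient extensions, and hence its minimal elements. Each comes with a fully oriented graph. The theorem does not assume that an extension containing a desired treatment and outcome exists. If hidden variables rule one out, every such candidate fails the test.

For finite $\mathcal A$, the search over abstraction maps reduces to a finite search over relevant sets. Working backwards from $Y_k$, the level sets of each new $\tau_i$ are read from the gradients in $x_{R_i}$ of the conditional expectations of a child.

**Example 1 (A Nonlinear Abstraction).** Let $X_0=E_0$ be hidden, and let
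$$X_1=X_0+E_1,\qquad X_2=X_0X_1+E_2,\qquad X_3=X_1^2+X_2^2+E_3,$$
$$X_4=2X_1X_2+E_4,\qquad X_5=\tanh(X_1+X_2)+(X_3+X_4)^3+E_5 .$$
Only $Y_3=X_5$ is given. For generic noise, the test certifies $Y_1=X_1+X_2$ and $Y_2=X_3+X_4=Y_1^2+E_3+E_4$, with all three edges oriented. Both $X_3$ and $X_4$ respond to more than $Y_1$, so (T1) for $Y_2$ is not a d-separation statement. If $X_0$ is added to the equation of $X_5$, every candidate with these relevant sets fails.

**Example 2 (The Hypotheses Are Needed).** In each case below, $X_0$ is hidden, $X_3=X_0+E_3$ and $Y_2=X_3$ is given. The variable $Y_1$ is confounded with $Y_2$ and has no effect on it.

- *Single variables.* If $Y_1=X_1=X_0+E_1$, then (T1)–(T3) hold for all noise densities. So $|R_1|\ge2$ cannot be dropped.
- *Exceptional noise.* If $X_a=X_0+E_a$ for $a=1,2$ and all noise is standard Gaussian, then $Y_1=X_1+X_2$ passes. So genericity cannot be dropped.
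- *Degenerate aggregates.* If $X_1=E_1$ and $X_2=X_1+X_0+E_2$, then $Y_1=X_2-X_1$ satisfies (T1) and (T3) for all noise densities. Only (T2) rejects it.

### 3.3 Validating an Adjustment Set

If some covariates are known to precede the treatment, they need not be aggregated.

**Corollary 10 (Testable Adjustment).** *Fix regular mechanisms and an aggregate $Y_O$. For generic noise, the following holds for every aggregate $Y_T=\tau(X_R)$ that depends on $E_c$ for at least two $c\in R$, and every $C\subseteq V_{\rm obs}\setminus R$ containing no descendant of $R$. If $Y_O\perp X_R\mid Y_T,X_C$, then*
$$\mathbb P\big(Y_O\in\cdot\mid\operatorname{do}(X_R=x)\big)=\int\mathbb P\big(Y_O\in\cdot\mid Y_T=\tau(x),X_C=z\big)\,\mathbb P_{X_C}(dz),$$
*with the weakly continuous version of the conditional law.*

*Proof.* See Appendix A.3.

## 4. Computing Linear Abstractions from the Covariance

Theorem 9 leaves an exponential search, and Gaussian noise can be exceptional for it. We now remove both limitations in the fully observed linear setting of Massidda et al. (2026).

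Let $X_a=\sum_vW_{va}X_v+E_a$, where the $E_v$ are centred and uncorrelated, with variances $\omega_v>0$ and otherwise arbitrary laws. Then $X_a=\sum_vF_{va}E_v$ with $F=(I-W)^{-1}$. Assumption 2 says that $F_{va}\neq0$ exactly when $v\in\operatorname{An}(a)$.

**Assumption 11 (Linear Extension).** There are variables $Y_j=\sum_{a\in R_j}t_aX_a$, $j=1,\dots,k$, with all $t_a\ne0$, such that:

1. There are disjoint blocks $B_j\supseteq R_j$ for which each $B_1\cup\dots\cup B_j$ is ancestral, and
$$Y_j=\sum_{i<j}m_{ij}Y_i+U_j,\qquad U_j=\sum_{v\in B_j}s_vE_v,\qquad s_v\ne0 .$$
2. Write the vector $A$ of the $b$ given variables among the $Y_j$ as $A=\sum_jU_j\gamma_j$. The total effects $\gamma_j\in\mathbb R^b$ are non-zero and pairwise non-collinear.
3. $|R_j|\ge2$ for $j<k$.

Condition 1 restates the block structure of a sufficient, parametrically consistent extension (Massidda et al., 2024, Lemma 3; Massidda et al., 2026, Sections 2–3). For a minimal extension, condition 2 holds for almost all abstract coefficients (Proposition 15). Some condition like 3 is unavoidable, since the covariance cannot orient an edge between two single variables.

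We call the variables outside $B=\bigcup_jB_j$ *ignored*. They could be deleted if the graph were known, but here the algorithm has to cope with them. We write $\Pi_NA$ for the least-squares projection of $A$ on $X_N$, viewed as a vector of linear forms in $X$.

**Algorithm 1 (`Peel`).** *Input:* the covariance of $X$ and the coefficients of $A$.

1. Set $N=\emptyset$ and $\Gamma=\emptyset$.
2. For each $a\notin N$, compute the row $\rho_a=\operatorname{Cov}(X_a,A-\Pi_NA)\in\mathbb R^b$.
3. Add to $N$ every $a$ with $\rho_a=0$. If $N=V$, go to line 9.
4. Split $V\setminus N$ into classes of collinear rows. The *direction* of a class is the line spanned by its rows.
5. For each class $C$, compute $P_C=\Pi_{N\cup C}A-\Pi_NA$.
6. *Accept* $C$ if $P_C$ involves at least two variables of $C$, if its direction is in $\Gamma$, or if it is the only class.
7. For each accepted $C$ with direction $\ell$, add $\ell$ to $\Gamma$, add $C$ to $L_\ell$, and add $P_C$ to $Q_\ell$. Initially $L_\ell=\emptyset$ and $Q_\ell=0$.
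8. Add the accepted classes to $N$ and return to line 2.
9. For each $\ell\in\Gamma$, output a non-zero entry $\hat U_\ell$ of $Q_\ell$, and the sum $\hat Y_\ell$ of its terms in $X_{L_\ell}$.

**Collinear Classes (ll. 2–4).** The algorithm works from the roots of the abstract graph downwards. Once the earlier blocks have been regressed out, the variables of the next block covary with $A$ only through $U_j$. Their rows are therefore multiples of $\gamma_j$.

**Acceptance (ll. 5–6).** Collinear rows also arise from a variable and its ignored descendants. The regression on such a class uses at most one of its members, whereas the regression on a whole block uses all of $R_j$. A block may be removed in several pieces, so accepted directions are remembered.

**Reconstruction (ll. 7–9).** The pieces with direction $\gamma_j$ add up to $U_j\gamma_j$. The coefficients of $U_j$ contain both the abstraction vector of $Y_j$ and its structural equation.

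**Theorem 12 (Correctness of `Peel`).** *Fix the graph and the weights of the edges into $B$. For almost all values of the remaining weights and of the variances, the following holds under Assumptions 2 and 11. `Peel` stops after $O(kd^3)$ arithmetic operations and returns, in some order, exactly the pairs*
$$(\hat Y_j,\hat U_j)=c_j\,(Y_j,U_j),\qquad c_j\neq0,\quad j=1,\dots,k .$$
*It thus recovers the relevant sets and the abstract graph, and it recovers the abstraction map and the abstract coefficients up to the scales of the new variables.*

*Proof.* See Appendix A.4.

**Corollary 13 (Consistency).** *Suppose also that the noise has finite fourth moments. Run `Peel` on the sample covariance of $n$ independent observations, treating a tested quantity as zero when its absolute value is below $n^{-1/4}$. Then the relevant sets and the abstract graph are correct with probability tending to one, and the coefficients have error $O_{\mathbb P}(n^{-1/2})$.*

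*Proof.* See Appendix A.5.

**Example 3 (A Complete Graph).** With standard Gaussian noise, let
$$X_1=E_1,\qquad X_2=X_1+E_2,\qquad X_3=X_1+2X_2+E_3,$$
$$X_4=3X_1+X_2+X_3+E_4,\qquad X_5=2X_1+2X_2+X_3+X_4+E_5 .$$
Each of the 120 orderings of the variables yields a linear model with this distribution. Given $A=(X_3+X_4,X_5)$, the first rows are
$$(10,14),\quad(15,21),\quad(42,58),\quad(88,122),\quad(180,251).$$
`Peel` accepts $\{1,2\}$ and finds the confounder $Y_1=X_1+X_2$. The next rows are $(2,2)$, $(3,3)$ and $(5,6)$, so it accepts $\{3,4\}$ and then $\{5\}$. It returns $Y_2=5Y_1+U_2$ and $Y_3=2Y_1+Y_2+U_3$.

## 5. Related Work

The problem of completing a partial abstraction to a sufficient one is due to Massidda et al. (2026), as is the idea of grouping low-level variables by collinear rows. Their `dataRSE` uses direct effects selected with the known graph and moves upwards from the given variables. `Peel` uses residual covariances and moves downwards. Rank constraints on covariances also have a long history in latent variable discovery (Silva et al., 2006).

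Most other methods for learning abstractions need high-level information or interventions (Table 1). Bing et al. (2026) identify bottleneck summaries on a known graph. Saulus et al. (2026), building on Lopez et al. (2022), need no given variable. They assume a causally sufficient low-level model whose factor structure makes its graph identifiable. Similarly, in a fully observed linear non-Gaussian model one can learn the graph first (Shimizu et al., 2006). Our results never pass through the low-level graph, and Theorem 9 tests abstract sufficiency in the presence of hidden variables.

| Method | Low-level graph | Further input | Low-level model |
|---|---|---|---|
| Xia and Bareinboim (2024) | not needed | all relevant sets, abstract graph | general |
| Kekić et al. (2024) | not needed | target, abstract graph, interventions | general |
| Massidda et al. (2024) | learned | high-level samples | linear, non-Gaussian, fully observed |
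| Saulus et al. (2026) | learned | none | factor graph with anchors, causally sufficient |
| Massidda et al. (2026) | required | some abstract variables | linear, fully observed |
| Theorem 9 | not needed | an outcome or a dictionary | analytic, hidden variables allowed |
| Theorem 12 | not needed | some abstract variables | linear, fully observed, Gaussian allowed |

*Table 1: What each method needs besides low-level observational data.*

The causal coarsening theorem of Chalupka et al. (2015) shows that the observational partition of a known cause almost always refines its causal partition. It uses a different notion of genericity, and it does not determine the direction or certify unconfoundedness. Entner et al. (2013) certify adjustment sets through an auxiliary covariate, under graphical faithfulness. In Corollary 10 the variation within the treatment plays that role. Caetano et al. (2025) compare outcomes across sub-treatments with equal aggregate, in order to test the aggregation under maintained identification assumptions.

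Finally, the idea of fixing the functions, varying a product noise law and inferring order from independences of derived variables comes from Garrabrant (2021). Garrabrant et al. (2024) and Mayer (2024) characterize the independences among fixed variables that hold for all product laws. Learning an abstraction requires control of a continuum of statistics that may themselves depend on the law. Theorem 7 provides this, and its proof does not use their results.

## 6. Conclusion

We showed that, for generic noise, interventional consistency, causal direction and causal sufficiency of an abstraction can all be established from one observational distribution. In linear models the abstraction can be computed in polynomial time from the covariance. A high-level causal model can thus be identifiable when the low-level model is not.

Our results are theoretical. The nonlinear theorem is a population statement, and we give no efficient algorithm or sample complexity for it. It covers continuous variables and scalar aggregates. Extensions to discrete or vector-valued variables, and a polynomial-time algorithm in the presence of hidden variables, remain open.

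## References

- S. Beckers and J. Y. Halpern. Abstracting causal models. *AAAI*, 2019.
- S. Bing, J. Wahl and J. Runge. Structural causal bottleneck models. arXiv:2603.08682, 2026.
- C. Caetano et al. Causal inference for aggregated treatment. arXiv:2506.22885, 2025.
- K. Chalupka, P. Perona and F. Eberhardt. Visual causal feature learning. *UAI*, 2015.
- K. Chalupka, T. Bischoff, P. Perona and F. Eberhardt. Unsupervised discovery of El Niño using causal feature learning on microlevel climate data. *UAI*, 2016.
- D. Entner, P. Hoyer and P. Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, 2013.
- S. Garrabrant. Temporal inference with finite factored sets. arXiv:2109.11513, 2021.
- S. Garrabrant, M. G. Mayer, M. Wache, L. Lang, S. Eisenstat and H. Dell. Factored space models: Towards causality between levels of abstraction. arXiv:2412.02579, 2024.
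- A. Kekić, B. Schölkopf and M. Besserve. Targeted reduction of causal models. *UAI*, 2024.
- R. Lopez, J.-C. Hütter, J. Pritchard and A. Regev. Large-scale differentiable causal discovery of factor graphs. *NeurIPS*, 2022.
- R. Massidda, S. Magliacane and D. Bacciu. Learning causal abstractions of linear structural causal models. *UAI*, 2024.
- R. Massidda, D. Bacciu and S. Magliacane. Learning sufficient extensions of linear causal abstractions. arXiv:2611.37190, 2026.
- M. G. Mayer. A theory of structural independence. arXiv:2412.00847, 2024.
- P. K. Rubenstein et al. Causal consistency of structural equation models. *UAI*, 2017.
- T. Saulus, S. Lacoste-Julien and D. Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.
- S. Shimizu, P. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
- R. Silva, R. Scheines, C. Glymour and P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 2006.
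- J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.
- K. Xia and E. Bareinboim. Neural causal abstractions. *AAAI*, 2024.

## Appendix A. Proofs

We repeatedly use that a non-zero real analytic function on a Euclidean space is non-zero on a dense open set.

### A.1 Theorem 7

**Conditional expectations.** The map $E\mapsto(X_S,E_{V\setminus S})$ is a bijection with inverse $(x,e)\mapsto(\varepsilon(x,e),e)$. In a topological order, $\partial\varepsilon/\partial x$ is triangular with diagonal entries $J_a$. Hence $(X_S,E_{V\setminus S})$ has the positive density
$$\prod_{a\in S}p_a(\varepsilon_a(x,e))\,J_a(x,e)\prod_{v\notin S}p_v(e_v).\tag{2}$$

Let $D=D_G\cup\bigcup_{a\in K}D_a$. The function $G$ and the factors with $a\in K$ involve only the noise coordinates in $D$. The factors with $a\in S\setminus K$ involve none of them. Therefore $\mu_\varphi(x)=\mathbb E[\varphi(Y)\mid X_S=x]$ equals $Z_\varphi(x)/Z_1(x)$, where
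$$Z_\varphi(x)=\int_{\mathbb R^D}\varphi(G)\,J\prod_{a\in K}p_a(\varepsilon_a)\prod_{v\in D}p_v(e_v)\,de .\tag{3}$$

The functions $J$, $\nabla J$, $\nabla G$ and $\nabla\varepsilon_a$ are polynomially bounded. So $Z_\varphi$ is $C^1$ and can be differentiated under the integral. For fixed $x$, both $Z_\varphi(x)$ and $\nabla Z_\varphi(x)$ are continuous and multilinear in $(p_v)_{v\in K\cup D}$.

If $D=\emptyset$, then $K=\emptyset$ and $\mu_\varphi=\varphi\circ G$, so parts 1 and 2 are immediate. In proving them we assume $D\ne\emptyset$.

**Part 1.** Let $w$ be orthogonal to $\mathcal M(x)$. Then $w\cdot\nabla G=0$ and $w\cdot\nabla\varepsilon_a=0$ for $a\in K$, and $\lambda=w\cdot\nabla\log J(x,e)$ does not depend on $e$. By (3), $w\cdot\nabla Z_\varphi=\lambda Z_\varphi$ for every $\varphi$, including $\varphi=1$. Hence $w\cdot\nabla\mu_\varphi=0$.

**Part 2: choosing a grid.** Let $q=\max_x\dim\mathcal M(x)$. If $q=0$ there is nothing to prove. For any fixed $e^0\in\mathbb R^D$, the space $\mathcal M(x)$ is spanned by the vectors
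$$\alpha\nabla G(x,e)+\sum_{a\in K}z_a\nabla\varepsilon_a(x,e)+\nabla\log J(x,e)-\nabla\log J(x,e^0),$$
as $e$, $\alpha$ and $z$ vary. Let $\xi_n$ be this vector for a choice $(e^n,\alpha_n,z_n)$. We fix numbers $\alpha_n,z_{n,a}$ for $n=1,\dots,q$ so that the following holds at some point $(x,e^0,\dots,e^q)$:

(a) $\xi_1,\dots,\xi_q$ are linearly independent.

For $\pi\colon D\to\{0,\dots,q\}$, let $e^\pi$ be the point with coordinates $e^\pi_v=e_v^{\pi(v)}$. We also require:

(b) If $u$ is $G$ or some $\varepsilon_a$ with $a\in K$, and $u$ depends on a coordinate $v$ with $\pi(v)\ne n$, then $u(x,e^\pi)\neq u(x,e^n)$.

Condition (a) says that an analytic Gram determinant is non-zero. Each difference in (b) is analytic. It is not identically zero, because $u(x,e^n)$ depends on $e^n_v$ and $u(x,e^\pi)$ does not. Hence (a) and (b) hold on a dense open set, whose projection $\Omega\subseteq\mathbb R^S$ is dense and open. Fix $x\in\Omega$ and corresponding points $e^0,\dots,e^q$. Set $\alpha_0=0$ and $z_{0,a}=0$.

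**Part 2: isolating the diagonal of the grid.** By (b), we can choose smooth compactly supported functions as follows.

- For $n=0,\dots,q$, the function $\varphi_n$ has value $1$ and derivative $\alpha_n$ at $G(x,e^n)$. It vanishes near $G(x,e^\pi)$ unless $\pi\equiv n$ on $D_G$.
- For $a\in K$, the function $p_a\geq0$ has value $1$ and derivative $z_{n,a}$ at $\varepsilon_a(x,e^n)$, for each $n$. It vanishes near $\varepsilon_a(x,e^\pi)$ unless $\pi$ is constant on $D_a$.

For $v\in D$, temporarily replace $p_v$ by the measure $\sum_n\delta_{e^n_v}$. Then (3) becomes a sum over $\pi$. A term of $Z_{\varphi_n}$ vanishes near $x$ unless $\pi\equiv n$ on $D_G$ and $\pi$ is constant on every $D_a$ with $a\in K$. By the definition of $K$, this forces $\pi\equiv n$ on $D$. Only one term survives, so at $x$ we have $Z_{\varphi_n}=J(x,e^n)$ and
$$\eta_n:=Z_{\varphi_0}\nabla Z_{\varphi_n}-Z_{\varphi_n}\nabla Z_{\varphi_0}=J(x,e^0)\,J(x,e^n)\,\xi_n .$$

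Keep the $\varphi_n$ fixed, and let $\Delta_x(p)$ be the Gram determinant of $\eta_1,\dots,\eta_q$. It is a polynomial in $p$, homogeneous in each $p_v$, and by (a) it is non-zero at the choice above. It stays non-zero when we replace the Dirac masses by narrow bumps, then add a small multiple of a Gaussian to every $p_v$, and finally normalize. Thus $\Delta_x$ does not vanish identically on $\mathcal P$.

**Part 2: conclusion.** For $p\in\mathcal P$,
$$\eta_n=Z_1^2\,\big(\mu_{\varphi_0}\nabla\mu_{\varphi_n}-\mu_{\varphi_n}\nabla\mu_{\varphi_0}\big)\in\mathcal O_p(x).$$
So $\Delta_x(p)\ne0$ gives $\dim\mathcal O_p(x)\ge q$, and then $\mathcal O_p(x)=\mathcal M(x)$ by part 1. It suffices to require $\Delta_x(p)\ne0$ for all $x$ in a countable dense subset of $\Omega$.

**Part 3.** By the independence, each $\mu_\varphi$ agrees almost everywhere with a function of $\sigma$. Choose local coordinates in which $\sigma$ is a coordinate projection. By Fubini's theorem and continuity, $\mu_\varphi$ does not depend on the remaining coordinates. So $\mathcal O_p(x)$ lies in the row space of $D\sigma(x)$.

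By part 2, each generator of $\mathcal M(x)$ lies in this row space for a dense set of $x$. The generators are continuous and $D\sigma$ has constant rank, so this holds for every $x$. Hence $G(\cdot,e)$ and $\varepsilon_a(\cdot,e)$, $a\in K$, are constant on the connected level sets of $\sigma$. The resulting functions of $(\sigma(x),e)$ are analytic because $\sigma$ has local analytic sections. ∎

### A.2 Theorem 9

For a candidate, let $\sigma_j=(\tau_1,\dots,\tau_{j-1})$. This is an analytic submersion on $\mathbb R^{S_j}$ with connected level sets. We write $G_j$, $K_j$ and $\mathcal M_j$ for the objects of Section 3.1 attached to $(Y_j,S_j)$.

**Step 1: A countable catalogue.** Say that an aggregate $\tau(X_R)$ *fits* a pair $(Y,S)$ if $R\subseteq S$ and the projection of $\mathcal M(x)$ to $\mathbb R^R$ is contained in $\mathbb R\,\nabla\tau(x_R)$ for all $x$ and is non-zero for some $x$.

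Any two aggregates on $R$ that fit $(Y,S)$ are equivalent. Indeed, some analytic generator of $\mathcal M$ has a non-zero projection on a dense set. The two gradients are parallel there, and hence everywhere. So each aggregate is constant on the connected level sets of the other.

Start from $\mathcal A$. For every aggregate $Y$ obtained so far and all $R\subseteq S\subseteq V$, add one aggregate on $R$ that fits $(Y,S)$, if there is one. Repeating this countably often gives a countable *catalogue*, which does not depend on $p$. We take $p$ such that part 2 of Theorem 7 holds for every catalogued $Y$ and every $S$. This is a generic condition, and it is the only one we impose.

**Step 2: The candidates of interest are catalogued.** Suppose that a candidate satisfies (T1) and the following condition:

(∗) For each new $Y_i$ there is $j>i$ such that the projection of $\mathcal M_j(x)$ to $\mathbb R^{R_i}$ is non-zero for some $x$.

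We show by downward induction that every $Y_i$ is equivalent to a catalogued aggregate. This is clear if $Y_i$ is given. If it is new, take $j$ as in (∗). By induction we may assume that $Y_j$ is catalogued, since rescaling does not change $\mathcal M_j$. By (T1) and Theorem 7, $\mathcal M_j(x)$ lies in the row space of $D\sigma_j(x)$. The projection of that space to $\mathbb R^{R_i}$ is $\mathbb R\,\nabla\tau_i$. So $Y_i$ fits $(Y_j,S_j)$, which completes the induction.

A passing candidate satisfies (∗). Otherwise, for the index $j$ in (T3), part 1 of Theorem 7 would show that no $\mu_\varphi$ depends on $x_{R_i}$, contradicting (T3).

A sufficient extension satisfies (T1), because $Y_j=g_j(Y_{<j},E_{B_j})$ and $B_j$ contains no ancestor of $S_j$. Taking $I=\{1,\dots,j-1\}$ in (1) gives
$$G_j(x,e)=g_j(\sigma_j(x),e_{B_j}),\qquad B_j=D_{G_j}.\tag{4}$$
If $Y_j$ is a child of $Y_i$, then $G_j$ depends on $x_{R_i}$, so (∗) holds as well.

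In both cases we may therefore apply part 3 of Theorem 7 to every $Y_j$, with any set $S$.

**Step 3: A passing candidate is unconfounded.** Let a candidate pass. By (T1) and Theorem 7, there are analytic functions $g_j$ satisfying (4), where we define $B_j=D_{G_j}$. In particular, $Y_j=g_j(Y_{<j},E_{B_j})$ for every noise vector. We prove by induction on $j$ that

- (i) $B_j\cap\operatorname{An}(S_j)=\emptyset$, and
- (ii) every $a\in R_j$ has an ancestor in $B_j$.

Together they imply

- (iii) $R_j\cap\operatorname{An}(S_j)=\emptyset$.

First, (i) implies (ii). If $a\in R_j$ had no ancestor in $B_j$, then $E_{B_j}$ would be independent of $(X_a,X_{S_j})$. This would give $Y_j\perp X_a\mid X_{S_j}$, contradicting (T2).

Second, $K_j=\emptyset$ implies (i). In that case the equations $E_a=\varepsilon_a(X_{S_j},E_{V\setminus S_j})$, $a\in S_j$, which determine $X_{S_j}$, do not involve $E_{B_j}$. So $X_{S_j}$ does not depend on $E_{B_j}$, and Assumption 2 gives (i).

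It remains to prove $K_j=\emptyset$, assuming (i)–(iii) for all smaller indices. Below, the functions $\varepsilon_a$ and the sets $D_a$ refer to $S_j$. Suppose that $a\in K_j\cap R_i$ for some $i<j$.

*The variable $a$ is last in $R_i$.* By Theorem 7, $\varepsilon_a(x,e)=\psi(\sigma_j(x),e)$ for an analytic $\psi$. For $c\in R_i$,
$$\frac{\partial\varepsilon_a}{\partial x_c}=\frac{\partial\psi}{\partial y_i}\,\frac{\partial\tau_i}{\partial x_c}.$$
The left side is positive for $c=a$, so $\partial\psi/\partial y_i$ never vanishes. Since $\tau_i$ depends on all its arguments, $\varepsilon_a$ depends on every $x_c$ with $c\in R_i$. Hence $R_i\subseteq\operatorname{An}(a)$. By acyclicity, $a$ is the only element of $K_j\cap R_i$.

Now let $c$ be the first element of $R_i$ in a topological order. Since $|R_i|\ge2$, we have $c\ne a$, and so $c\notin K_j$. Thus $D_c\cap D_a=\emptyset$. Both sets lie outside $S_j$, so
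$$(\{c\}\cup D_c)\cap(\{a\}\cup D_a)=\emptyset.\tag{5}$$

*The block $B_i$ lies in $\{a\}\cup D_a$.* By (iii), no $R_l$ with $i<l<j$ contains an ancestor of $R_i$. Hence $\psi$ does not depend on these $y_l$, and $E_a=\psi(Y_{<i},Y_i,E_{D_a})$ for every noise vector. The pair $(X_{S_i},E_{V\setminus S_i})$ takes every value $(x,e)$, and $a$ and $D_a$ lie outside $S_i$. Therefore
$$e_a=\psi\big(\sigma_i(x),G_i(x,e),e_{D_a}\big)\qquad\text{for all }x,e .$$
The range of $\tau_i$ is an interval, so $\psi$ is strictly monotone in $y_i$. Hence $G_i(x,e)$ is determined by $x$, $e_a$ and $e_{D_a}$. This shows $B_i\subseteq\{a\}\cup D_a$.

*Contradiction.* The only ancestors of $c$ in $S_j$ are $c$ and elements of $S_i$. Since $\varepsilon_c$ is strictly increasing in $x_c$, the variable $X_c$ is a function of $X_{S_i}$, $E_c$ and $E_{D_c}$. By (i) for $i$ and by (5), none of these depends on $E_{B_i}$. By Assumption 2, $c$ has no ancestor in $B_i$. This contradicts (ii) for $i$. Hence $K_j=\emptyset$, and the induction is complete.

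**Step 4: A passing candidate is consistent.** For $i<j$ we have $B_i\subseteq\operatorname{An}(R_i)\subseteq\operatorname{An}(S_j)$. By (i), the blocks are disjoint. By (i) and (iii), $B_j\cap R_i=\emptyset$ whenever $i\ne j$.

The solution under $\operatorname{do}(X_{R_I}=x)$ at noise $e$ equals the unintervened solution at a noise vector $e'$ that differs from $e$ only on $R_I$. In this solution, $Y_j=\tau_j(x_{R_j})$ for $j\in I$. For $j\notin I$,
$$Y_j=g_j(Y_{<j},e'_{B_j})=g_j(Y_{<j},e_{B_j}).$$
This proves (1). Together with (i) and (ii), it shows that the candidate is a non-cancelling sufficient abstraction.

**Step 5: The graph and the interventional laws.** Consider a non-cancelling sufficient abstraction with catalogued variables. If $g_j$ does not depend on $y_i$, then $Y_j\perp X_{R_i}\mid X_{S_j\setminus R_i}$, because $E_{B_j}$ is independent of $X_{S_j}$. Conversely, suppose that this independence holds. Apply Theorem 7 with $\sigma$ the projection to $S_j\setminus R_i$. Then $G_j$ does not depend on $x_{R_i}$, so by (4) $g_j$ does not depend on $y_i$. In particular, (T3) holds exactly when every new variable has a child. With Step 4, this shows that every passing candidate is a sufficient extension.

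The law of $g_j(y_{<j},E_{B_j})$ is a weakly continuous version of $\mathbb P(dy_j\mid y_{<j})$. It is the only one, since $Y_{<j}$ has full support on the product of the ranges. Equation (1) and the independence of the blocks now give the formula in part 2.

**Step 6: A sufficient extension passes.** Steps 2 and 5 give (T1) and (T3). Suppose that (T2) fails, so that $Y_j\perp X_a\mid X_{S_j}$ for some $a\in R_j$. Apply Theorem 7 to $Y_j$ and $S=S_j\cup\{a\}$, with $\sigma$ the projection to $S_j$. Let $G$, $K$, $\varepsilon_a$ and $D_a$ refer to this pair.

The function $G$ does not depend on $x_a$. Hence it equals $G_j$, so $D_G=B_j$ and $a\notin B_j$. The function $\varepsilon_a$ does depend on $x_a$. Hence $a\notin K$, so $D_a\cap B_j=\emptyset$. Now $X_a$ is a function of $X_{S_j}$, $E_a$ and $E_{D_a}$, none of which depends on $E_{B_j}$. But $B_j$ contains an ancestor of $a$, which contradicts Assumption 2. This completes parts 1 and 2.

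**Step 7: Uniqueness.** Take two candidates as in part 3, and suppose that their variables after position $i$ are equivalent. If position $i$ is given, the two variables there are equivalent by hypothesis. Otherwise, (∗) holds for both candidates with the same $j$. By Step 2, both aggregates on $R_i$ fit $(Y_j,S_j)$, so they are equivalent by Step 1. ∎

### A.3 Corollary 10

Take $p$ such that part 2 of Theorem 7 holds for $Y_O$ and every $S$. Apply part 3 with $S=R\cup C$ and $\sigma(x)=(\tau(x_R),x_C)$.

Suppose that $a\in K\cap R$. Then $E_a=\psi(Y_T,X_C,E_{V\setminus S})$, and $J_a>0$ makes $\psi$ strictly monotone in its first argument. So $Y_T$ is a function of $E_a$, $X_C$ and $E_{V\setminus S}$. Since $C$ contains no descendant of $R$, the variable $Y_T$ depends on no $E_c$ with $c\in R\setminus\{a\}$. This contradicts the hypothesis, so $K\subseteq C$.

Under $\operatorname{do}(X_R=x)$, the density of $(X_C,E_{V\setminus S})$ is (2) with the factors for $a\in R$ removed. These factors do not occur in (3). Hence the conditional expectation of $\varphi(Y_O)$ given $X_C=z$ in the intervened model is $\mu_\varphi(x,z)$. By the assumed independence, this equals $\mathbb E[\varphi(Y_O)\mid Y_T=\tau(x),X_C=z]$. The intervention does not change the law of $X_C$, so integrating over $z$ gives the claim. ∎

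### A.4 Theorem 12

**Notation.** Let $j(v)$ be the index of the block containing $v\in B$. For an ancestral set $N$, put $B'=B\setminus N$ and $\theta_a=(F_{va})_{v\in B'}$. The variables $X_N$ and $E_N$ have the same linear span, so
$$A-\Pi_NA=\sum_{v\in B'}s_vE_v\,\gamma_{j(v)},\qquad\rho_a=\sum_{v\in B'}\omega_vs_vF_{va}\,\gamma_{j(v)}.\tag{6}$$
By Assumption 2, the support of $\theta_a$ is $\operatorname{An}(a)\cap B'$. If $\theta_a\ne0$, we call $a$ *pure of type $j$* when this support lies in $B_j$, and *mixed* when it meets at least two blocks.

**Generic parameters.** Fix a topological order. We impose two conditions for every ancestral $N$.

(G1) If $a$ is ignored, $c$ precedes $a$ and $\theta_a\wedge\theta_c=0$, then $\theta_u\wedge\theta_c=0$ for every parent $u$ of $a$.

(G2) Each of $\rho_a$, $\rho_a\wedge\gamma_j$ and $\rho_a\wedge\rho_{a'}$ is zero only if it is zero as a polynomial in $\omega$.

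For ignored $a$ we have $\theta_a=\sum_uW_{ua}\theta_u$, and neither $\theta_u$ nor $\theta_c$ involves the weights into $a$. So each instance of (G1) excludes at most a proper linear subspace of these weights. Given all the weights, (G2) excludes a null set of variances. There are finitely many instances, so by Fubini's theorem both conditions hold almost everywhere.

We now analyse one round, assuming that $N$ is ancestral at line 2.

**Zero rows.** By (6) and (G2), $\rho_a=0$ exactly when $\theta_a=0$. After line 3, $N$ is therefore the set of variables without an ancestor in $B'$. This set is ancestral, and $B'$ is unchanged.

**Pure classes.** A pure variable of type $j$ has a row collinear with $\gamma_j$. If $a$ is mixed, then for each $j$ there is $v\in B'\setminus B_j$ with $F_{va}\ne0$. The coefficient of $\omega_v$ in $\rho_a\wedge\gamma_j$ is then non-zero, so $\rho_a$ is collinear with no $\gamma_j$. Hence the pure variables of type $j$, if there are any, form one class $C$, with direction $\mathbb R\gamma_j$.

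Every ancestor of a member of $C$ lies in $N\cup C$, so $N\cup C$ is ancestral. Also $C\cap B\subseteq B_j$, since $F_{aa}=1$. By (6),
$$P_C=\gamma_j\sum_{v\in C\cap B_j}s_vE_v.\tag{7}$$

**Mixed classes.** For two variables $a,a'$,
$$\rho_a\wedge\rho_{a'}=\sum_{v<u\text{ in }B'}\omega_v\omega_us_vs_u\,(F_{va}F_{ua'}-F_{ua}F_{va'})\;\gamma_{j(v)}\wedge\gamma_{j(u)} .$$
Let $a,a'$ be mixed and in the same class. By (G2), the planar vectors $(F_{va},F_{va'})$ and $(F_{ua},F_{ua'})$ are collinear whenever $v$ and $u$ lie in different blocks. Non-zero vectors of this kind occur in at least two blocks, so they are all collinear. Thus $\theta_a$ and $\theta_{a'}$ are collinear.

Let $C$ be a mixed class with first element $c$, and let $a\in C\setminus\{c\}$. If $a\in B'$, then $F_{aa}=1$ would force $F_{ac}\ne0$, which is impossible because $c$ precedes $a$. So $a$ is ignored. By (G1), each parent $u$ of $a$ has $\theta_u$ equal to zero or collinear with $\theta_c$, and hence lies in $N\cup C$. By induction along the topological order,
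$$\operatorname{span}X_{N\cup C}=\operatorname{span}(X_N,X_c)+\operatorname{span}\{E_a:a\in C\setminus\{c\}\}.$$
These $E_a$ are uncorrelated with $X_N$, with $X_c$ and with $A$. So $\Pi_{N\cup C}A$ lies in $\operatorname{span}(X_N,X_c)$. The covariance of $X$ is non-singular, so coefficients are unique, and $P_C$ involves at most one variable of $C$.

**Only pure classes are accepted.** Suppose that $B'\neq\emptyset$, and let $j$ be the first index with $B_j\cap B'\ne\emptyset$. Since $B_1\cup\dots\cup B_j$ is ancestral, all of $B_j\cap B'$ lies in the pure class $C^*$ of type $j$. A mixed class is therefore never the only class. By induction on the rounds, $\Gamma$ contains only lines $\mathbb R\gamma_i$. So a mixed class meets none of the three criteria of line 6, and $N$ remains ancestral after line 8.

**Progress.** We show that $C^*$ is accepted. A member of $B_j$ can enter $N$ only through an accepted class of type $j$. So if $B_j\cap N\ne\emptyset$, the direction of $C^*$ is already in $\Gamma$. Otherwise $B_j\subseteq C^*$, and (7) gives $P_{C^*}=U_j\gamma_j$, which involves every variable of $R_j$. If $j<k$, these are at least two variables. If $j=k$, then $C^*$ is the only class. Every round thus completes a block. After at most $k$ rounds $B'=\emptyset$, and line 3 ends the loop.

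**Output and cost.** At the end, $\Gamma=\{\mathbb R\gamma_1,\dots,\mathbb R\gamma_k\}$. For $\ell=\mathbb R\gamma_j$ we have $L_\ell\cap B=B_j$, and summing (7) gives $Q_\ell=U_j\gamma_j$. Hence
$$\hat U_\ell=c_j\Big(Y_j-\sum_{i<j}m_{ij}Y_i\Big)$$
for some $c_j\ne0$. The set $L_\ell$ contains $R_j$ and misses every other $R_i$, so $\hat Y_\ell=c_jY_j$. The terms of $\hat U_\ell$ on $R_i$ give $m_{ij}$ up to the scales.

A round needs one Schur complement, $O(d^2)$ comparisons of vectors of length $b\le d$, and regressions on disjoint classes. This takes $O(d^3)$ operations, so the total is $O(kd^3)$. ∎

### A.5 Corollary 13

On the exact covariance, running `Peel` and reading off its output involve finitely many zero tests. They concern entries of rows, $2\times2$ minors of pairs of rows, and regression coefficients or their sums. Here each direction in $\Gamma$ is stored as one of its rows, and free choices are made by a fixed rule on indices.

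Each tested quantity, and each output coefficient, is a smooth function of a positive definite covariance matrix. The sample covariance has error $O_{\mathbb P}(n^{-1/2})$, and hence so do all these quantities. With probability tending to one, those that are truly zero fall below $n^{-1/4}$ in absolute value and the others stay above it. On this event, the algorithm makes the same decisions as on the exact covariance. ∎

## Appendix B. Additional Theoretical Results

**Proposition 14 (Non-Cancelling Abstractions).** *A sufficient abstraction is non-cancelling if each $Y_j$, as a function of $E$, depends on $E_v$ for every $v\in\operatorname{An}(R_j)$.*

*Proof.* By (1) with $I=\emptyset$, each $Y_i$ is a function of the noise in $B_1\cup\dots\cup B_i$. Hence $\operatorname{An}(R_i)\subseteq B_1\cup\dots\cup B_i$, and $B_j$ contains no ancestor of $S_j$.

Let $a\in R_j$, so that $a\in B_i$ for some $i\le j$. If $i<j$, consider coordinate $i$ of (1) with $I=\{1,\dots,i-1,j\}$. The right side depends on $e_a$. The left side does not, since $X_a$ is set by the intervention. Hence $i=j$, and $R_j\subseteq B_j$. ∎

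For the next statement we recall the graphical definitions of Massidda et al. (2026). A directed path is *direct* if none of its interior variables is relevant. There is an edge $Y_i\to Y_j$, for $i\ne j$, if a direct path leads from $R_i$ to $R_j$. The block $B_j$ consists of $R_j$ and the non-relevant variables with a direct path to $R_j$. An extension with disjoint blocks is *minimal* if no non-empty family of new variables can be deleted while keeping the blocks disjoint.

**Proposition 15 (Generic Non-Collinearity).** *In a minimal extension, every new variable has at least two children. Consequently, condition 2 of Assumption 11 holds for almost all coefficients on the abstract graph.*

*Proof.* Suppose that a new $Y_i$ has at most one child, and delete it. Variables outside $B_i$ keep their block memberships. Consider a path from $B_i$, followed up to its first remaining relevant variable. It visits $R_i$, and its segment after the last such visit was direct. So it ends in the relevant set of a child of $Y_i$. The blocks therefore stay disjoint, contradicting minimality.

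The total effects satisfy $\gamma_j=\delta_j+\sum_{c\in\operatorname{Ch}(j)}m_{jc}\gamma_c$, where $\delta_j$ is the coordinate vector of $Y_j$ if $Y_j$ is given, and zero otherwise. Assume by downward induction that $\gamma_{j+1},\dots,\gamma_k$ are non-zero and pairwise non-collinear. If $Y_j$ is given, its own coordinate equals one in $\gamma_j$ and zero in all later vectors. If $Y_j$ is new, then $\gamma_j$ ranges over a space of dimension at least two as the $m_{jc}$ vary. For almost all values, it avoids the finitely many lines spanned by the later vectors. ∎
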